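# In Which Norms Does Gradient Descent Learn Well-Separated Clusters?

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) on an overparameterized two-layer ReLU network learns mixtures of clusters that are well separated in the Euclidean norm, with width and sample size independent of the dimension. We determine the families of norms for which such a guarantee holds when the random initialization may be adapted to the norm. They are exactly those that embed linearly into $L_{1/2}$ with bounded distortion. For these norms, SGD succeeds from a stable initialization. In the case of $\ell_1$, Cauchy weights succeed and Gaussian weights provably fail. For every other family, gradient descent on a network with a fully connected first layer cannot learn even two clusters with dimension-free width and sample size, whatever the depth, loss, step size and initialization.

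## 1 Introduction

Cluster structure is one explanation for why large networks generalize. Li and Liang [12] studied data in which each class is a mixture of a few components, whose diameters are small compared with the distance between classes. They showed that SGD on a two-layer ReLU network learns such data, and that neither the width nor the sample size needs to grow with the ambient dimension. Their distances are Euclidean, and they close by pointing out that real data may be separated in some other metric. Histograms, for example, are usually compared in $\ell_1$, and deformed images in the earth mover's distance.

Statistically, the metric makes no difference: in any metric, the nearest neighbor rule is correct on a component once it has seen one point of it. But a network is never told the metric. If the architecture and the update rule are fixed, the metric can enter only through the initialization. This suggests the following question.

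> For which norms is there a random initialization from which gradient descent learns all well-separated mixtures, at a cost independent of the dimension?

We show that the answer is governed by one number, the least distortion $D(X)$ of a linear embedding of the normed space $X$ into $L_{1/2}$. If $D(X)$ is bounded, two-layer SGD learns every sufficiently separated mixture with polynomial width and sample size. If it is unbounded, gradient descent at any depth fails on two clusters that a single neuron could separate. For two-layer networks that stay near their initialization, unlimited width does not help either.

The lower bound puts no restriction on how far the weights move. So, for this problem, depth and feature learning do not enlarge the class of tractable norms, while changing the law of the initial weights does.

## 2 Related Work

**Learning separated data.** Our data model is that of [12], with a general norm. Later analyses near initialization reduced the required width under Euclidean separation or a tangent kernel margin [5, 11]. Gaussian mixtures have been treated for two-layer and deep networks [17, 19]. Our convergence proof uses the comparator method of [11], the paired initialization of [6], and the last-iterate argument of [18] with a logarithmic step size as in [3]. These works do not ask which geometries of the data can be handled.

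**Margins in general spaces.** Dimension-free statistical bounds for margin classes in metric and Banach spaces appear in [2, 10]. They concern unrestricted learners, and they cover spaces such as $L_p$ with $p>2$, where we show that gradient descent fails.

**Stable laws and sketching.** Indyk [9] used stable projections to estimate $\ell_p$ distances, and Rahimi and Recht [16] used Cauchy frequencies as random features. Favaro, Fortini and Peluchetti [8] proved convergence of the training error from stable initializations. The result closest to ours is due to Andoni, Krauthgamer and Razenshteyn [1]: a norm has constant-size, constant-factor distance sketches exactly when it embeds into $L_{1-\epsilon}$ with bounded distortion. We arrive at the same class of norms. However, their lower bound concerns a bounded number of bits, whereas a trained network evaluates exact inner products with training points that themselves carry the signal. Hiding the label from these inner products is the main step of our proof, which does not use their theorem.

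**Lower bounds for gradient methods.** Staying in the span of the examples is a known limitation of linear learners [20], and so is rotation invariance [13, 15]. Our main lower bound uses a span property, but allows arbitrary nonlinear decoding and an initialization that is not rotation invariant.

## 3 Problem Setup

Let $X=(\mathbb R^d,\|\cdot\|)$ be a normed space. We scale the norm so that $\|x\|_2\le\|x\|$ for all $x$, which only rescales the inputs. Write $\tilde x=(x,1)$. For $k\ge2$ classes, the two-layer network is
$$f(x,\theta)=\sum_{r=1}^m a_r\,\mathrm{ReLU}(\langle\theta_r,\tilde x\rangle),\qquad a_r\in\mathbb R^k,\quad\theta_r\in\mathbb R^{d+1}.$$
Unlike [12], we include biases. Without them, $x$ and $x/2$ always receive the same label.

**Assumptions about the data.** The distribution $\mathcal D$ is a mixture, with arbitrary weights, of components $\mathcal D_{i,j}$ for $i\in[k]$ and $j\in[l]$. Points of $\mathcal D_{i,j}$ have label $i$. In the lower bounds $k=2$, and we write the labels as $\pm1$.

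- **(A1)** (Separability) In the norm $\|\cdot\|$, the supports of components with different labels are at distance at least $\delta$, and each support has diameter at most $\lambda\delta$.
- **(A2)** (Normalization) Every support lies in the unit ball of $X$.

Li and Liang take $\lambda\le1/(8l)$. Our lower bounds use $l\le2$ and hold for every fixed $\lambda\in(0,1]$, so they apply under that restriction too.

**The distortion of the norm.** For $p\in[1/2,2]$, a *$(p,D)$-representation* of $X$ is a function $\psi(z)=\int|\langle u,z\rangle|^p\,d\nu(u)$, with $\nu$ a finite measure on the Euclidean unit sphere, such that
$$(\|z\|/D)^p\le\psi(z)\le\|z\|^p\qquad\text{for all }z.$$
One exists exactly when $X$ embeds linearly into $L_p$ with distortion at most $D$. Let $D(X)$ be the least such $D$ for $p=1/2$; it is attained by compactness.

We use two classical facts (see [4]). First, $e^{-\psi}$ is the characteristic function of a symmetric $p$-stable random vector. Second, $L_p$ embeds isometrically into $L_{1/2}$ for these $p$. Hence any $(p,D)$-representation has $D\ge D(X)$, and John's theorem gives $D(X)\le\sqrt d$.

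**Assumptions about the learning process.** The positive result uses the following initialization.

- **(A3)** (Stable initialization) The width $m$ is even. For each $r\le m/2$, independently draw $a_r$ uniformly from $\{\pm1\}^k$, a vector $w_r$ with $\mathbb E e^{i\langle w_r,z\rangle}=e^{-\psi(z)}$, and a standard Cauchy variable $b_r$. Set $\theta^{(0)}_r=(w_r,b_r)/\sqrt m$. Neuron $r+m/2$ has the same $(w_r,b_r)$ and output weights $-a_r$.

For $X=\ell_p^d$ with $1\le p\le2$ we can take $D=1$, and the entries of $w_r$ are then i.i.d. $p$-stable.

Only $\theta$ is trained. Each SGD step uses the cross-entropy loss on $B$ fresh examples, a learning rate $\eta$, and the convention $\mathrm{ReLU}'(0)=1$. Errors are measured on $\mathcal D$, and ties count as errors.

The negative result covers many more learners. A *span method* of width $m$ draws $W\in\mathbb R^{m\times d}$ from a law that may depend on $X$ but not on $\mathcal D$. It then sees $N$ examples $(x_t,y_t)$ and outputs any classifier that depends on its input $x$ only through
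$$Wx,\ \langle x_1,x\rangle,\ \dots,\ \langle x_N,x\rangle.\tag{1}$$
Suppose a network reads its input only through a fully connected layer of width $m$. The gradient with respect to each row of that layer is a linear combination of training inputs. So gradient descent on the network is a span method, for any later layers, loss, step sizes, momentum, weight decay and number of passes.

## 4 Main Results

**Theorem 4.1.** *Let $\psi$ be a $(p,D)$-representation of $X$, and suppose (A1), (A2) and (A3) hold with $\lambda\le1/(4D)$. For every $\varepsilon\in(0,1)$ there are*
$$T=\tilde O\!\left(\frac{\mathrm{poly}(k,l)\,D^2}{\delta^2\varepsilon}\right),\qquad M=\mathrm{poly}(k,l,D,1/\delta,1/\varepsilon)$$
*such that, for all even $m\ge M$ and all $B\ge1$, SGD with $\eta=1/(4m(2+\log T))$ produces a network $f(\cdot,\theta^{(T)})$ with expected error at most $\varepsilon$.*

Here $\tilde O$ hides logarithmic factors in $k,l,D,1/\delta,1/\varepsilon$. The dimension enters only through $D$. The next theorem shows that this dependence cannot be avoided, in any normed space.

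**Theorem 4.2.** *For every $\beta\in(0,1/2)$ there is $c_\beta>0$ with the following property. Let $\lambda\in(0,1]$, and let $m,N\ge1$ satisfy*
$$m+N\le c_\beta\,(\lambda D(X))^{2/9}.$$
*For every law of $W$, there is a distribution satisfying (A1) and (A2) with $k=2$, $l=1$ and $\delta=1/2$ such that, with probability at least $1-\beta$ over $W$ and the examples, every classifier depending only on (1) has error at least $1/2-\beta$.*

Together the two theorems answer our question.

**Corollary 4.3.** *For any family $\mathcal X$ of finite-dimensional normed spaces, the following are equivalent.*

1. *$\sup_{X\in\mathcal X}D(X)<\infty$.*
2. *For some $\lambda\in(0,1]$, each $X\in\mathcal X$ has an initialization from which two-layer SGD learns every distribution satisfying (A1) and (A2) to expected error $\varepsilon$, with width and sample size bounded by a single polynomial in $k,l,1/\delta,1/\varepsilon$.*
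3. *For some $\lambda\in(0,1]$, $m$ and $N$, each $X\in\mathcal X$ has a span method of width $m$, using $N$ examples, whose expected error is at most $0.49$ on every such distribution with $k=2$, $l=1$ and $\delta=1/2$.*

*Proof.* Theorem 4.1 gives $1\Rightarrow2$. SGD is a span method, so $2\Rightarrow3$. Theorem 4.2 with $\beta=10^{-3}$ gives $3\Rightarrow1$. ∎

Theorem 4.2 counts width as a cost. We next let the width be arbitrary and consider the pseudo network of [12], in which the activation patterns are frozen. For a two-layer network with scalar output and any fixed parameters, set
$$\Phi(x)=\big(a_r1_{\langle\theta_r,\tilde x\rangle\ge0}\,\tilde x\big)_{r\le m},\qquad G=\sup_{\|x\|\le1}\|\Phi(x)\|_2.$$

**Theorem 4.4.** *Let $\lambda\in(0,1]$ and $\lambda D(X)>1$. For every $m$ and all parameters $(a_r,\theta_r)$, there is a distribution satisfying (A1) and (A2) with $k=l=2$ and $\delta=1/4$ such that*
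$$\|\mathbb E[y\Phi(x)]\|_2\le C\,G\,(\lambda D(X))^{-1/5},$$
*where $C$ is an absolute constant.*

This bounds the tangent kernel margin. To see the effect on training, run SGD on the linear model $\langle\Delta,\Phi(x)\rangle$ from $\Delta=0$, with the logistic loss and $\eta\le1/G^2$. After $T$ steps, $\|\Delta\|_2\le T/G$. By convexity, the population loss is still at least $\log2-CT(\lambda D(X))^{-1/5}$.

Finally, the initialization must be adapted to the norm. Call a learner *rotation invariant* if the law of its prediction is unchanged when one orthogonal map is applied to all training inputs and to the test input. This includes SGD from i.i.d. centered Gaussian first-layer weights, at any width.

**Proposition 4.5.** *Fix $p\in[1,\infty]\setminus\{2\}$, $\lambda\in(0,1]$ and $N$. There are distributions on $\ell_p^d$ satisfying (A1) and (A2) with $k=2$, $l=1$ and $\delta=1/2$ on which every rotation invariant learner with $N$ examples has expected error at least $1/2-o(1)$ as $d\to\infty$.*

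## 5 Intuition and Proof Sketch

### 5.1 Two Simple Cases

In $\ell_1$, a vector $w$ with Cauchy entries satisfies $\mathbb E\cos(\omega\langle w,x-c\rangle)=e^{-\omega\|x-c\|_1}$. Placing one such bump on each component gives a classifier with polynomial margin. A cosine is a superposition of step functions, and a step function is the derivative of a ReLU with respect to its bias. So small changes to the biases realize this classifier, and SGD does nearly as well. Appendix A carries this out for any representation $\psi$.

In $\ell_\infty$, let the signal be a random coordinate vector and the noise a random sign vector. Both have norm one. A fixed functional $w$ sees a signal of size at most about $\|w\|_2/\sqrt d$, against noise of size about $\|w\|_2$. So no choice of initial weights detects the signal.

### 5.2 General Norms

Our first lemma says that every space of large distortion contains such a signal and such a noise.

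**Lemma 5.1 (Signal and noise).** *Let $D=D(X)>1$. There are random vectors $Z,U$ with $\|Z\|=1$ and $\|U\|\le1$, and a function $s:\mathbb R^d\to[0,\infty)$, such that for every vector $w$ and every matrix $P$,*
$$\mathbb E|\langle w,Z\rangle|^{1/2}\le\Big(\frac{8s(w)}D\Big)^{1/2},\qquad\Pr\big[|\langle w,U\rangle|\ge s(w)\big]\ge\frac14,\tag{2}$$
$$\mathbb E\|PZ\|_2^{1/2}\le\Big(\frac1D\max_{\|x\|\le1}\|Px\|_2\Big)^{1/2}.\tag{3}$$

The second lemma passes from one functional to several at once.

**Lemma 5.2 (Absorption).** *Let $A$ be a fixed $r\times d$ matrix and let $\gamma>0$. Let $\mathbf U$ be the matrix whose columns $U_1,\dots,U_n$ are independent copies of $U$, independent of $Z$. With probability at least $1-8r/n-\gamma$, there is $c\in\mathbb R^n$ with*
$$AZ=A\mathbf Uc,\qquad\|c\|_2\le\frac{16\sqrt r}{\gamma^2D}.$$

Suppose the noise in each cluster is a Gaussian combination of the $U_j$. Seen through $A$, flipping the label is then the same as shifting the Gaussian coefficients slightly.

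This deals with $W$. It does not deal with the training points, which depend on $Z$ and $\mathbf U$. For those we add a second noise term, supported on a subspace $F$ in which the unit ball of $X$ is widest in the Euclidean sense. After the signal has been absorbed along $W$ and $F$, what remains has small Euclidean length compared with this second noise. Its inner products with the training points can then be cancelled by a further small shift inside $F$. Appendix B gives the details.

## 6 Discussion of Insights from the Analysis

**Examples.** The results apply to some familiar norms as follows.

| Norm | $D(X)$ | Dimension-free learning |
|---|---|---|
| $\ell_p^d$, $1\le p\le2$ | $1$ | yes, from $p$-stable weights |
| $\ell_p^d$, $2<p\le\infty$ | $\Theta(d^{1/2-1/p})$ | no |
| Nuclear norm on $n\times n$ matrices | $\Omega(\sqrt n/\log n)$ | no |
| Earth mover's norm on the $n\times n$ grid | unbounded, but $O(\log n)$ | no |

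For the lower bound in the second row, average $\psi$ over coordinate vectors and over sign vectors, and apply Khintchine's inequality. The upper bound is the comparison with $\ell_2^d$. The last two rows follow from [1, Section 1.3] and [9]. In particular, images that are clustered in the earth mover's distance with $\lambda\le c/\log n$ are learned at a cost polylogarithmic in the resolution.

**Effect of the initialization.** In [12], the scale of the initialization keeps the activation patterns stable. Our results give its shape a separate role, which is to select the metric in which the network generalizes. On $\ell_1$-separated data, Cauchy weights need a bounded number of examples, while Gaussian weights need an unbounded number at every width.

**Feature learning.** Corollary 4.3 is a self-improvement statement. Suppose gradient descent on some fully connected architecture weakly learns two clusters at bounded cost. Then a two-layer network that barely moves learns all mixtures at polynomial cost, possibly at a smaller constant $\lambda$.

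**Scope of the lower bound.** Coordinatewise methods such as Adam leave the span and are not covered. Neither is nonlinear preprocessing, and that exception is necessary. For $2<p<\infty$, the Mazur map $x\mapsto(\mathrm{sign}(x_i)|x_i|^{p/2})_i$ is a uniform homeomorphism between the unit balls of $\ell_p^d$ and $\ell_2^d$, with moduli independent of $d$ [4]. For fixed $\delta$ and small enough $\lambda$, it turns $\ell_p$ clusters into Euclidean ones.

## 7 Conclusion

The dimension-free guarantee for SGD on well-separated mixtures extends to a family of norms exactly when the family embeds into $L_{1/2}$ with bounded distortion. Our upper and lower bounds are both polynomial in the distortion, but their exponents do not match. Finding the sharp exponents, and the corresponding class of norms for adaptive optimizers, remains open.

## Appendix A: Proof of the Learning Guarantee

We first express a good classifier through the initial activation patterns. We then couple the network with its linearization, and finally prove convergence.

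### A.1 Separation ⟹ Margin

**Lemma A.1.** *Let $(w,b)$ be distributed as $(w_r,b_r)$. Under the assumptions of Theorem 4.1, there is a function $v(w,b)\in\mathbb R^k$ with $\|v\|_2\le\Lambda=\mathrm{poly}(k,l)D/\delta$ such that*
$$\bar f(x)=\mathbb E\big[v(w,b)1_{\langle w,x\rangle+b\ge0}\big]$$
*satisfies $\bar f_y(x)\ge\bar f_i(x)+1$ for all $(x,y)$ in the support of $\mathcal D$ and all $i\ne y$.*

*Proof.* Pick a point $c_{ij}$ in the support of each component, and set $\omega=(D/\delta)(2\log(4l))^{1/p}$. Define
$$\phi_i(w,t)=\sum_{j=1}^l\cos\big(\omega(t-\langle w,c_{ij}\rangle)\big),\qquad F_i(x)=\mathbb E\,\phi_i(w,\langle w,x\rangle)=\sum_{j=1}^le^{-\omega^p\psi(x-c_{ij})}.$$
If $x$ lies in component $(y,j)$, then $\psi(x-c_{yj})\le(\lambda\delta)^p\le\frac12(\delta/D)^p$. For $i\ne y$, every $\psi(x-c_{ij'})$ is at least $(\delta/D)^p$. Hence
$$F_y(x)\ge\frac1{4l},\qquad F_i(x)\le\frac1{16l}.$$

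Let $R=(128l^2)^2$ and
$$v_i(w,b)=8l\,\pi(1+b^2)\Big[(\partial_t\phi_i)(w,-b)\,1_{|b|\le R}+\phi_i(w,-R)\,1_{R<b\le R+1}\Big].$$
Then $\|v\|_2\le\Lambda:=8\pi l^2\sqrt k\,(1+\omega)(1+(R+1)^2)$, which has the stated form because $\delta\le2$.

The factor $\pi(1+b^2)$ cancels the Cauchy density. So $(8l)^{-1}\mathbb E_b[v_i1_{t+b\ge0}]$ equals $\phi_i(w,t)$ for $|t|\le R$, and has absolute value at most $l$ for all $t$. The standard tail bound from the characteristic function gives, for $\|x\|\le1$,
$$\Pr[|\langle w,x\rangle|>R]\le\frac R2\int_{-2/R}^{2/R}\big(1-e^{-|t|^p\psi(x)}\big)\,dt\le\frac2{\sqrt R}.$$
Thus $|\bar f_i(x)/(8l)-F_i(x)|\le4l/\sqrt R=1/(32l)$ for every $i$. It follows that $\bar f_y-\bar f_i\ge8l\big(\frac3{16l}-\frac1{16l}\big)=1$. ∎

### A.2 Coupling

Let $L(\theta)$ be the population loss, and let $\nabla L$ be the expected sample gradient. Set
$$\alpha=\log(30k/\varepsilon),\qquad\rho=T+\alpha\sqrt k\Lambda,\qquad\zeta=6\rho^2/\sqrt m.$$
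Let $\mathcal N=\{\theta:\max_r\|\theta_r-\theta_r^{(0)}\|_2\le\rho/m\}$. Define $\theta^*\in\mathcal N$ by adding $\alpha\langle a_r,v(w_r,b_r)\rangle/m$ to the initial bias of each neuron $r$. Then $\mathbb E\|\theta^*-\theta^{(0)}\|_2^2\le\alpha^2\Lambda^2/m$.

**Lemma A.2.** *For any random points $\theta,\theta'\in\mathcal N$,*
$$\mathbb E\langle\nabla L(\theta),\theta-\theta'\rangle\ge\mathbb EL(\theta)-\mathbb EL(\theta')-\zeta.$$
*Moreover, $\mathbb EL(\theta^*)\le ke^{-\alpha}+2\zeta$.*

*Proof.* Fix $x$ in the unit ball, so that $\|\tilde x\|_2\le\sqrt2$. Let $J(x)$ count the neurons with $|\langle\theta_r^{(0)},\tilde x\rangle|\le\sqrt2\rho/m$. The density of $b_r$ is at most $1/\pi$, so $\mathbb EJ(x)\le\rho\sqrt m$.

Every other neuron has a constant activation pattern at $x$ throughout $\mathcal N$. Therefore, for all $\theta,\theta'\in\mathcal N$,
$$\|f(x,\theta')-f(x,\theta)-\nabla f(x,\theta)(\theta'-\theta)\|_\infty\le3\rho J(x)/m.\tag{4}$$
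The right side has expectation at most $\zeta/2$. As a function of the outputs, the cross-entropy is convex and $2$-Lipschitz in $\|\cdot\|_\infty$. This proves the first claim.

Pairing gives $f(\cdot,\theta^{(0)})=0$. The vector $\nabla f(x,\theta^{(0)})(\theta^*-\theta^{(0)})$ is an average of $m/2$ independent copies of $\alpha\,a\langle a,v(w,b)\rangle1_{\langle w,x\rangle+b\ge0}$. Its mean is $\alpha\bar f(x)$, and each coordinate has variance at most $2\alpha^2\Lambda^2/m$. By Lemma A.1, the loss at $\alpha\bar f(x)$ is at most $ke^{-\alpha}$. Using (4) again,
$$\mathbb EL(\theta^*)\le ke^{-\alpha}+2\alpha\Lambda\sqrt{2k/m}+\zeta\le ke^{-\alpha}+2\zeta.\qquad∎$$

### A.3 Convergence

*Proof of Theorem 4.1.* Put $h=4m\eta=1/(2+\log T)\le1/2$ and $L_t=\mathbb EL(\theta^{(t)})$.

Let $o$ be the softmax output on an example. The gradient for one neuron has norm at most $\sqrt2\|o-e_y\|_1=2\sqrt2(1-o_y)$. So each neuron moves by at most $1/m$ per step, and $\theta^{(t)}\in\mathcal N$ for $t\le T$. Since $(1-o_y)^2\le-\log o_y$, the minibatch gradient at step $t$ has expected squared norm at most $8mL_t$.

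Let $\theta'\in\mathcal N$ be determined by time $t_0$. For $t_0\le t\le T$, Lemma A.2 gives
$$\mathbb E\|\theta^{(t+1)}-\theta'\|_2^2\le\mathbb E\|\theta^{(t)}-\theta'\|_2^2-2\eta\big((1-h)L_t-\mathbb EL(\theta')-\zeta\big),$$
where one extra step is taken for the analysis. Summing over $t$,
$$(1-h)\sum_{t=t_0}^TL_t\le(T-t_0+1)\big(\mathbb EL(\theta')+\zeta\big)+\frac{\mathbb E\|\theta^{(t_0)}-\theta'\|_2^2}{2\eta}.\tag{5}$$
Taking $t_0=0$ and $\theta'=\theta^*$ yields
$$\frac1{T+1}\sum_{t=0}^TL_t\le2ke^{-\alpha}+6\zeta+\frac{4\alpha^2\Lambda^2}{hT}.$$

To pass to the last iterate, let $S_j=\sum_{t=T-j+1}^T(L_t+\zeta/h)$. Taking $t_0=T-j+1$ and $\theta'=\theta^{(t_0)}$ in (5) gives $(1-h)S_j\le j(S_j-S_{j-1})$, that is,
$$\frac{S_{j-1}}{j-1}\le\Big(1+\frac h{j-1}\Big)\frac{S_j}j\qquad(2\le j\le T+1).$$
The product of these factors is at most $e^{h(1+\log T)}\le e$. Hence
$$L_T\le e\Big(2ke^{-\alpha}+\frac{4\alpha^2\Lambda^2}{hT}+\frac{4\zeta}h\Big).$$
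The first term in the parentheses equals $\varepsilon/15$. A choice of $T=\tilde O(\Lambda^2/\varepsilon)$, followed by $M=\tilde O(\rho^4/\varepsilon^2)$, makes each of the others at most $\varepsilon/15$. Then $L_T\le\varepsilon\log2$. A misclassified example has loss at least $\log2$, so the theorem follows. ∎

## Appendix B: Proofs of the Lower Bounds

Throughout this appendix, $D=D(X)$.

### B.1 Large Distortion ⟹ Hidden Signal

*Proof of Lemma 5.1.* We use a separation argument of the kind found in factorization theory [14]. Let $S_X$ be the unit sphere of $X$. In $C(S_X)$, let $\mathcal K$ be the convex cone generated by the functions $|\langle w,\cdot\rangle|^{1/2}$, and let
$$\mathcal O=\{\phi:D^{-1/2}<\phi<1\text{ on }S_X\}.$$
The set $\mathcal O$ is nonempty, open and convex. It is disjoint from $\mathcal K$, because a common element would be a representation with distortion less than $D$.

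By the Hahn–Banach theorem, some nonzero signed measure $\mu=\mu_+-\mu_-$ is nonpositive on $\mathcal K$ and positive on $\mathcal O$. Taking the infimum over $\mathcal O$ gives $\mu_-(S_X)\le D^{-1/2}\mu_+(S_X)$. Thus $\mu_+\ne0$, and nonpositivity on $\mathcal K$ forces $\mu_-\ne0$. Let $Z$ and $u$ have laws proportional to $\mu_+$ and $\mu_-$. Then
$$\mathbb E|\langle w,Z\rangle|^{1/2}\le D^{-1/2}\,\mathbb E|\langle w,u\rangle|^{1/2}\qquad\text{for all }w.$$
Averaging over $w=P^\top g$, with $g$ standard Gaussian, proves (3). Setting $s(w)=\frac18(\mathbb E|\langle w,u\rangle|^{1/2})^2$ gives the first part of (2).

Now let $U=\frac12\sum_{j\ge1}j^{-2}\epsilon_ju_j$, with independent uniform signs $\epsilon_j$ and independent copies $u_j$ of $u$. Then $\|U\|\le1$. The second part of (2) is trivial if $s(w)=0$. Otherwise, rescale $w$ so that $\mathbb E|\langle w,u\rangle|^{1/2}=2$, which makes $s(w)=1/2$. We have
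$$\sum_{j\ge1}\Pr\big[|\langle w,u_j\rangle|^{1/2}\ge j\big]\ge2-1=1.$$
So with probability at least $1-1/e$, some term of the series for $\langle w,U\rangle$ has absolute value at least $1/2$. Given everything else, at least one of the two signs of that term makes $|\langle w,U\rangle|\ge1/2$. Finally, $(1-1/e)/2>1/4$. ∎

*Proof of Lemma 5.2.* Let $\mathcal E=\{A\mathbf Uc:\|c\|_2\le1\}$, and let $U_0$ be a further independent copy of $U$. We first show that $AU_0$ usually lies in $\mathcal E$, by a leave-one-out argument as in [7].

Let $Q$ be the orthogonal projection onto the row space of the matrix $(AU_0,\dots,AU_n)$. Its trace is at most $r$, so exchangeability gives $\Pr[Q_{00}>1/2]\le2r/n$. The vector $(I-Q)e_0$ lies in the kernel of this matrix. Its zeroth entry is $1-Q_{00}$, and its other entries have squared norm $Q_{00}(1-Q_{00})$. Hence $AU_0\in\mathcal E$ whenever $Q_{00}\le1/2$. By Markov's inequality, with probability at least $1-8r/n$ over $\mathbf U$,
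$$\Pr[AU_0\in\mathcal E\mid\mathbf U]>3/4.$$

Fix such a $\mathbf U$ and put $\Sigma=(A\mathbf U)(A\mathbf U)^\top$. For each $\vartheta\in\mathbb R^r$, the event $AU_0\in\mathcal E$ must intersect the event $|\langle\vartheta,AU_0\rangle|\ge s(A^\top\vartheta)$, by (2). Therefore
$$s(A^\top\vartheta)\le\sqrt{\vartheta^\top\Sigma\vartheta}.$$

Applying this and (2) to a basis of $\ker\Sigma$ shows that $AZ$ lies in the range of $\Sigma$ almost surely. The least-norm solution of $A\mathbf Uc=AZ$ then has $\|c\|_2=\|\Sigma^{-1/2}AZ\|_2$, where we use the pseudoinverse. Now take $\vartheta=\Sigma^{-1/2}g$ with $g$ standard Gaussian in $\mathbb R^r$, so that $s(A^\top\vartheta)\le\|g\|_2$. Averaging (2) over $g$ gives
$$\mathbb E|g_1|^{1/2}\cdot\mathbb E_Z\|c\|_2^{1/2}\le(8/D)^{1/2}r^{1/4}.$$
Since $\mathbb E|g_1|^{1/2}>0.8$, we get $\mathbb E_Z\|c\|_2^{1/2}\le4r^{1/4}D^{-1/2}$. Markov's inequality finishes the proof. ∎

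### B.2 Hiding the Label from the Training Points

*Proof of Theorem 4.2.* Constants in $O(\cdot)$ depend only on $\beta$. Set
$$\gamma=\frac\beta{10},\quad q=m+2N+2,\quad r=m+q,\quad n=\Big\lceil\frac{8r}\gamma\Big\rceil,\quad\tau=\frac\lambda{8(n+q)}.$$
For $c_\beta<1/3$, the hypothesis and $D\le\sqrt d$ imply $\lambda D>1$ and $q<d$.

**The second noise subspace.** Choose $v_1,\dots,v_q$ in the unit ball of $X$ to maximize the Euclidean volume of the parallelepiped they span. Let $V$ be the matrix with these columns, $F$ its range, and $P$ the orthogonal projection onto $F^\perp$. Put $\kappa=\max_{\|x\|\le1}\|Px\|_2>0$.

By maximality, each $v_i$ is at Euclidean distance at least $\kappa$ from the span of the others. So $\|Vh\|_2\ge\kappa\|h\|_\infty$ for all $h$, and
$$V^\top V\succeq(\kappa^2/q)I.\tag{6}$$

**The distribution.** Draw $Z$ and $\mathbf U$ as in Lemma 5.2, independently of $W$. Given these, an example has a uniform label $y\in\{\pm1\}$ and input
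$$x=\tfrac12yZ+\tau(\mathbf Ug+Vh),\qquad(g,h)\sim N(0,I_{n+q}).\tag{7}$$
Call the example *regular* if $\|(g,h)\|_1\le2(n+q)$. By Chebyshev's inequality, this fails with probability at most $1/n$. The noise term of a regular example has norm at most $\lambda/4$.

Let $\mathcal D$ be the law (7) conditioned on regularity. It satisfies (A1) and (A2) with $\delta=1/2$. We analyze $N$ examples drawn from (7). With probability at least $1-N/n\ge1-\gamma$ they are all regular, and we can couple them with a sample from $\mathcal D$ so that the two samples agree on this event.

**Step 1: absorbing the signal along $W$ and $F$.** Apply Lemma 5.2 to the matrix obtained by stacking $W$ and $V^\top$, and apply (3) to $P$. With probability at least $1-3\gamma$, we have $\|PZ\|_2=O(\kappa/D)$ and there is $c$ with
$$Z'=Z-\mathbf Uc\in\ker W\cap F^\perp,\qquad\|c\|_2=O(\sqrt r/D).$$
Since $Z'=PZ'$,
$$\|Z'\|_2\le\|PZ\|_2+\kappa\|c\|_1=O(\kappa r/D).$$
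A regular example has $\|Px_t\|_2\le\|PZ\|_2/2+\kappa\lambda/4=O(\kappa\lambda)$. Hence
$$|\langle Z',x_t\rangle|=|\langle Z',Px_t\rangle|=O(\kappa^2\lambda r/D)\qquad(t\le N).\tag{8}$$

**Step 2: cancelling the inner products.** Let $H=\ker(WV)\subseteq\mathbb R^q$, so that $\dim H\ge2N+2$. Let $\varphi_t$ be the orthogonal projection of $V^\top x_t$ onto $H$. Condition on everything except the vectors $h$ of the training examples. The $\varphi_t$ are then independent Gaussian vectors in $H$. By (6), their covariance is at least $\sigma^2I_H$, where $\sigma=\tau\kappa^2/q$.

Let $\Delta_t$ be the distance from $\varphi_t$ to the span of the other $N-1$ vectors. That span has codimension at least $N+3$ in $H$, so $\Delta_t^2/\sigma^2$ stochastically dominates a $\chi^2_{N+3}$ variable. Thus $\mathbb E\Delta_t^{-2}\le\sigma^{-2}/(N+1)$. By Markov's inequality and Cauchy–Schwarz, with probability at least $1-\gamma$,
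$$\sum_t\Delta_t^{-1}=O(\sqrt N/\sigma).$$

The basis $(\varphi_t^*)$ dual to $(\varphi_t)$ in their span has $\|\varphi_t^*\|_2=1/\Delta_t$. Set $c'=\sum_t\langle Z',x_t\rangle\varphi_t^*\in H$. By (8) and $1/\sigma=O(r^2/(\lambda\kappa^2))$,
$$\|c'\|_2=O(r^{7/2}/D).$$
Moreover, $\langle Vc',x_t\rangle=\langle c',\varphi_t\rangle=\langle Z',x_t\rangle$ and $WVc'=0$. So
$$Z''=Z-\mathbf Uc-Vc'$$
lies in $\ker W$ and is orthogonal to every training input.

**Step 3: the test point.** The events above hold together with probability at least $1-5\gamma\ge1-\beta$. On their intersection, write a fresh input from (7) as
$$x=\tfrac12yZ''+\tau\mathbf U\Big(g+\frac{yc}{2\tau}\Big)+\tau V\Big(h+\frac{yc'}{2\tau}\Big).$$
The first term contributes nothing to (1). So (1) is a function of $(g,h)+y(c,c')/(2\tau)$. The laws of this Gaussian vector under the two labels are at total variation distance at most
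$$\frac{\|(c,c')\|_2}\tau=O\Big(\frac{r^{9/2}}{\lambda D}\Big).$$
Since $r\le4(m+N)$, this is at most $\gamma$ when $c_\beta$ is small enough.

Every classifier based on (1) therefore has error at least $1/2-\gamma$ under (7), and at least $1/2-2\gamma$ under $\mathcal D$. By averaging, there is a fixed value of $(Z,\mathbf U)$ for which this conclusion has probability at least $1-\beta$ over $W$ and the examples. ∎

### B.3 Arbitrary Width

*Proof of Theorem 4.4.* Let $n=1+\lceil2\log(\lambda D)\rceil$ and $\tau=\lambda/(8n)$. Draw independent copies $Z_1,Z_2$ of $Z$ and $U_1,\dots,U_n$ of $U$. Given these, let
$$x=\tfrac14(\epsilon_1Z_1+\epsilon_2Z_2)+\tau\sum_{j=1}^ng_jU_j,\qquad y=\epsilon_1\epsilon_2,$$
where the $\epsilon_i$ are uniform signs and the $g_j$ are uniform on $[-1,1]$, all independent. The four sign patterns give components satisfying (A1) and (A2) with $\delta=1/4$.

Fix a neuron $\theta_r=(w,b)$. Let $H_r=\{x:\langle w,x\rangle+b\ge0\}$ and $\mu_r=\mathbb E_{x,y}[y1_{H_r}(x)\tilde x]$, so that $\|\mu_r\|_2\le\sqrt2$. The data lie in the convex hull of the list $S=(\pm Z_1,\pm Z_2,\pm U_1,\dots,\pm U_n)$. Hence $\mu_r=0$ unless $H_r$ contains an element of $S$.

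Let $E_r$ be the event that some $j$ has $|\langle w,U_j\rangle|\ge s(w)$. On this event, fix such a $j$ and fix $i\in\{1,2\}$. Choose $c$ with
$$\langle w,Z_i-cU_j\rangle=0,\qquad|c|\le|\langle w,Z_i\rangle|/s(w).$$
If $s(w)=0$, then $\langle w,Z_i\rangle=0$ almost surely, and we take both $c$ and this ratio to be zero.

Couple the inputs $x^\pm$ corresponding to $\epsilon_i=\pm1$ so that $g_j^+=g_j^--c/(2\tau)$ and all other variables agree. This is possible outside an event of probability at most $|c|/(4\tau)$. When it succeeds, $x^+-x^-=(Z_i-cU_j)/2$, so the neuron has the same activation at both inputs. Therefore
$$\|\mu_r\|_2\le\frac{\|Z_i\|_2+|c|}4+\frac{\sqrt2|c|}{4\tau}\le\|Z_i\|_2+\frac{|c|}\tau.$$
Since $\|\mu_r\|_2^2\le2\|\mu_r\|_2^{1/2}$, on $E_r$ we have $\|\mu_r\|_2^2\le2\chi_i$ for both values of $i$, where
$$\chi_i=\|Z_i\|_2^{1/2}+\Big(\frac{|\langle w,Z_i\rangle|}{\tau s(w)}\Big)^{1/2}.$$
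By (2) and (3), $\mathbb E\chi_i\le9\sqrt{n/(\lambda D)}$.

For each entry $z$ of $S$, choose an index $i(z)$ such that $Z_{i(z)}$ is independent of $z$. Then
$$\|\mu_r\|_2^2\le2\sum_{z\in S}1_{H_r}(z)\big(1_{E_r^c}+\chi_{i(z)}\big).$$
By (2), $\Pr[E_r^c\mid z]\le(3/4)^{n-1}$. Also $\sum_ra_r^21_{H_r}(z)\le G^2$, because $\|z\|\le1$. Multiplying by $a_r^2$, summing over $r$, and averaging over the construction, we obtain
$$\mathbb E\sum_ra_r^2\|\mu_r\|_2^2\le2(2n+4)\,G^2\Big((3/4)^{n-1}+9\sqrt{n/(\lambda D)}\Big)\le C^2G^2(\lambda D)^{-2/5}.$$
The sum on the left equals $\|\mathbb E_{x,y}[y\Phi(x)]\|_2^2$, so some outcome of the construction proves the theorem. ∎

### B.4 Rotation Invariant Learners

*Proof of Proposition 4.5.* The claim is unaffected by rescaling the inputs. Let $n=N+1$. Choose disjointly supported unit vectors $z,v_1,\dots,v_n$ in $\ell_p^d$ as follows.

- If $p<2$, the $v_i$ are coordinate vectors and $z$ is constant on the remaining coordinates.
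- If $p>2$, $z$ is a coordinate vector and each $v_i$ is constant on $\lfloor(d-1)/n\rfloor$ coordinates.

In both cases the $v_i$ have equal Euclidean lengths, and $\|z\|_2/\|v_1\|_2\to0$ as $d\to\infty$. Let
$$x=\tfrac12yz+\frac\lambda{4n}\sum_ig_iv_i,$$
with $y$ a uniform sign and $g$ uniform on $[-1,1]^n$. This satisfies (A1) and (A2) with $\delta=1/2$.

The law of a rotation invariant learner's prediction depends only on the training labels and on the Gram matrix of the $N$ training inputs and the test input. Up to a fixed factor, this matrix is $\Gamma+\epsilon_d\,\mathbf y\mathbf y^\top$. Here $\mathbf y$ is the vector of all $n$ labels, $\epsilon_d\to0$, and $\Gamma$ is the Gram matrix of $n$ independent uniform points of $[-1,1]^n$.

The matrix $\Gamma$ is independent of the labels, and its law does not depend on $d$. It has a density on the symmetric matrices, because $Y\mapsto YY^\top$ is a submersion at every invertible $Y$. By continuity of translation in $L^1$, the total variation distance between $\Gamma+\epsilon_d\,\mathbf y\mathbf y^\top$ and $\Gamma$ tends to zero for each of the finitely many $\mathbf y$. So the prediction is asymptotically independent of the test label, uniformly over learners. ∎
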